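\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tau_{\mathrm{th}}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Safest Steering of a Linear Stochastic System with Input Delay: a Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether holding a linear stochastic system with input delay and additive noise at its threshold covariance is also the best way to keep it inside a tube. We first prove that, for symmetric convex tubes enforced once the delay has elapsed, no control can reduce the exit probability of the threshold-covariance process by more than a factor of two. In the autonomous case, no control can more than double its mean exit time. Next, we show that both factors are sharp. For this, we consider autonomous systems with unconstrained inputs and a two-sided bound on one actuated output, in the limit of wide tubes. If a noise impulse has no instantaneous effect on this output but has some effect one delay later, a relay acting on the predicted output attains both factors, whereas linear feedback cannot halve the exit probability. If both effects are present, the best reduction of the exit probability lies strictly between one and two. If only the instantaneous effect is present, the threshold-covariance process has an asymptotically minimal exit probability.
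\end{abstract}

\section{Introduction}

Many regulation tasks require a randomly perturbed variable, such as a temperature or the position of a vehicle, to remain within tolerances during a whole period of operation. The probability of a violation depends on the entire trajectory and is hard to optimize. It is therefore customary to minimize the variance instead \cite{astrom}.

Input delays limit how far this can be pushed. Using the Artstein transform \cite{artstein}, Velho, Bonalli, Auriol and Boussaada \cite{velho} showed that the covariance of a delayed linear Stochastic Differential Equation (SDE) always dominates a threshold $\Sigma_{\min}(t)$. Motivated by safety, they designed feedback laws which, under actuation assumptions, stay close to this threshold over the control horizon. Variance bounds of this kind were later obtained for coupled PDE--SDE systems and several delays \cite{velho2,velho3}. These bounds concern one instant at a time. They leave open whether a control with a larger covariance could be much safer.

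Other works address violations directly. Barrier functions for delayed systems \cite{molnar} and probabilistic tubes \cite{liu} give sufficient conditions for safety. Residence times and escape probabilities have been optimized on the logarithmic scale of large deviations \cite{meerkov,dupuis}, where constant factors are invisible. The closest work is that of Hansson \cite{hansson,hanssonthesis}, who designed linear controllers minimizing the rate of upcrossings of a critical level and observed that they can outperform minimum-variance control. In a related vein, optimal level-crossing alarms use more than the mean-square predictor \cite{lindgren}. To our knowledge, it has not been determined how much can be gained over the threshold covariance when all causal controls compete.

We answer this question in three steps.
\begin{enumerate}
\item For time-varying systems and symmetric convex tubes, we prove that every control exits at least half as often as the process having the threshold covariance. In the autonomous case, the mean exit time is at most doubled (Theorem~\ref{thm:two}). These bounds are non-asymptotic and dimension-free.
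\item For autonomous systems and wide tubes around one actuated output, the gain is governed by a number $\theta\in[0,1]$. It compares the effects of a noise impulse at lags $0$ and $h$, where $h$ is the delay, and it is defined unless both vanish. When $\theta=0$, we obtain the exact asymptotics of the optimal exit probability and mean exit time. Both factors of two are attained by a relay (Theorem~\ref{thm:relay}).
\item In the same regime, linear feedback cannot halve the exit probability when $\theta=0$, although it can reduce it by a third (Theorem~\ref{thm:linear}). Among all controls, the exit probability can be halved if and only if $\theta=0$, and it cannot be improved if and only if $\theta=1$ (Theorem~\ref{thm:theta}).
\end{enumerate}

Section~\ref{PF} sets up the problem. Section~\ref{LB} proves the universal bound, and Section~\ref{RC} its sharpness. Section~\ref{OB} studies the obstructions to the full gain, and Section~\ref{EX} gives examples.

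\section{Problem formulation}\label{PF}

\subsection{Notations}
We work on a filtered probability space $(\Omega,(\F_t)_{t\ge0},\PP)$ satisfying the usual conditions, with an $(\F_t)$-Wiener process $W$ of any finite dimension. We fix a delay $h>0$ and a horizon $T>h$, and set $L\triangleq T-h$. We write $\Phi_A$ for the fundamental matrix of $A$, $|\cdot|$ for the Euclidean norm, and $\varphi$ for the standard normal density, and we let $\sgn(0)=1$. The letter $Z$ denotes a standard normal variable, and $\beta$ an auxiliary scalar Wiener process.

\subsection{Control system and assumptions}
We consider the system
\begin{equation}\label{eq:sys}
dX(t)=\big(A(t)X(t)+B(t)U(t-h)\big)dt+\sigma(t)dW_t,\qquad X(0)=0,\qquad U=0\text{ on }[-h,0),
\end{equation}
with deterministic, measurable, locally bounded coefficients. The set $\U$ of controls consists of all progressively measurable $U$ with $\E\int_0^t|U|^2ds<\infty$ for every $t$. The control effort is neither bounded nor penalized.

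A tube is given by seminorms $\|\cdot\|_t$ such that $(t,x)\mapsto\|x\|_t$ is continuous. Since the control has no effect before time $h$, we enforce the tube from then on:
\[
\tau_U\triangleq\inf\{t\ge h:\|X(t)\|_t\ge1\}.
\]
We wish to minimize $\PP(\tau_U\le T)$, or to maximize $\E[\tau_U]$. Section~\ref{LB} needs no further hypothesis. Sections~\ref{RC} and~\ref{OB} rely throughout on the following one.

\begin{assumption}\label{asm}
The matrices $A,B,\sigma$ are constant, and $\|x\|_t=|c^\top x|/a$ for a vector $c$ and a level $a>0$. With $g(t)\triangleq c^\top e^{At}\sigma$, $\alpha\triangleq|g(0)|$ and $\gamma\triangleq|g(h)|$:
\begin{itemize}
\item the output is actuated, i.e., $c^\top A^jB\ne0$ for some $j\ge0$;
\item $q\triangleq\alpha^2+\gamma^2>0$, and $c$ is scaled so that $\int_0^h|g|^2dt=1$.
\end{itemize}
\end{assumption}

The first condition holds whenever $(A,B)$ is controllable. As $g$ is analytic, $\gamma>0$ for all but isolated values of $h$, unless $g\equiv0$. The scaling measures $a$ in units of the smallest standard deviation of the output, so that $a\to\infty$ describes wide tubes or, equivalently, weak noise. We set
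\[
\theta\triangleq\frac{\alpha^2}{\alpha^2+\gamma^2},\qquad \mu(a)\triangleq q\,a\,\varphi(a).
\]

\subsection{System reduction}
As in \cite{velho}, variation of constants gives, for $t\ge h$,
\begin{equation}\label{eq:split}
X(t)=P(t-h)+\Xi(t),\qquad \Xi(t)\triangleq\int_{t-h}^t\Phi_A(t,s)\sigma(s)dW_s,
\end{equation}
where the predictor
\[
P(t)\triangleq\Phi_A(t+h,t)X(t)+\int_{t-h}^t\Phi_A(t+h,s+h)B(s+h)U(s)ds
\]
is continuous and adapted. The two terms in \eqref{eq:split} are independent, and $\Sigma_{\min}(t)$ is the covariance of $\Xi(t)$.

\begin{definition}[Threshold process]
We call $\Xi$ the threshold process, and we let $\tth\triangleq\inf\{t\ge h:\|\Xi(t)\|_t\ge1\}$.
\end{definition}

This process is the outcome of covariance minimization. Indeed, suppose controls $U_n$ bring the mean of the state to $0$ and its covariance to $\Sigma_{\min}(t)$ for almost every $t\in[h,T]$. The state then converges to $\Xi(t)$ in $L^2$ at these times. Inspecting finitely many of them shows that $\liminf_n\PP(\tau_{U_n}\le T)\ge\PP(\max_{[h,T]}\|\Xi(t)\|_t>1)$.

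Under Assumption~\ref{asm}, we have $dP=(AP+BU)dt+e^{Ah}\sigma dW_t$ and $P(0)=0$. We put $z\triangleq c^\top X$, $y\triangleq c^\top P$, $\xi\triangleq c^\top\Xi$ and $\eta\triangleq c^\top A\Xi$. The pair $(\xi,\eta)$ is stationary and Gaussian, and
\begin{gather}
z(t)=\xi(t)+y(t-h),\qquad d\xi(t)=\eta(t)dt+g(0)dW_t-g(h)dW_{t-h},\label{eq:xi}\\
\E[\xi(t)^2]=1,\qquad \E[\xi(t)\eta(t)]=\int_0^h g'g^\top ds=\frac{\gamma^2-\alpha^2}{2}.\label{eq:cov}
\end{gather}

\subsection{Gaussian tools}
We use the following classical facts on centered Gaussian processes with bounded, separable paths.
\begin{itemize}
\item \emph{Pickands' theorem} \cite{pickands,piterbarg}. If $\zeta$ is continuous and stationary, with covariance $1-q|t|/2+o(t)$ at zero and less than $1$ elsewhere, then $\PP(\max_{[0,l]}\zeta>u)\sim\frac12 q\,l\,u\varphi(u)$ as $u\to\infty$.
\item \emph{Pickands' lemma} \cite[Lemma 6.1]{piterbarg}. If $O$ is stationary with covariance $e^{-|t|/2}$, and $K\subset[0,\infty)$ is compact and contains $0$, then $\PP(\max_{v\in K}O(v/u^2)>u)\sim H(K)\varphi(u)/u$, where $H(K)\triangleq\E\max_{v\in K}e^{\beta_v-v/2}$. Moreover, $H([0,l])\sim l/2$ as $l\to\infty$.
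\item \emph{Borell--TIS inequality} \cite{adler}. If all variances of $\zeta$ are at most $s^2$, then $\PP(\sup\zeta>\E\sup\zeta+u)\le e^{-u^2/(2s^2)}$ for $u>0$.
\item \emph{Slepian's inequality} \cite{adler}. For unit variances, increasing the correlations does not increase $\PP(\sup\zeta>u)$.
\item \emph{Anderson's inequality} \cite{anderson}. For continuous $\zeta$, adding a continuous deterministic function does not decrease $\PP(\max|\zeta|\ge u)$.
\end{itemize}

By \eqref{eq:xi}, the covariance of $\xi$ is $1-q|t|/2+o(t)$. Its modulus cannot be $1$ at a lag $t\neq0$, since it would then be $1$ at all multiples of $t$, whereas it vanishes beyond $h$. Hence Pickands' theorem applies. Also, the variance of $\xi(s)-\xi(t)$ is bounded away from $4$. By Borell--TIS, the probability that $\xi$ reaches both $u$ and $-u$ on a fixed interval is thus $o(\mu(u))$. Consequently, for each $l>0$,
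\begin{equation}\label{eq:pick}
F_u(l)\triangleq\PP\Big(\max_{[h,h+l]}|\xi|>u\Big)\sim l\mu(u),\qquad\text{and}\qquad \PP(\tth\le T)\sim L\mu(a).
\end{equation}

\section{Tube exit: a bound for all controls}\label{LB}

Let $N_T$ be the largest number of times $t\in[h,T]$, at mutual distances at least $h$, such that $\|\Xi(t)\|_t\ge1$. We show that each of these excursions costs any controller a factor of two in survival probability. The argument is the reflection behind L\'evy's maximal inequality \cite{ledoux}, which we run backward in time.

\begin{theorem}[Universal factor of two]\label{thm:two}
For every tube and every $U\in\U$,
\begin{equation}\label{eq:coin}
\PP(\tau_U>T)\le\E\big[2^{-N_T}\big],\qquad\text{and in particular}\qquad \PP(\tau_U\le T)\ge\tfrac12\PP(\tth\le T).
\end{equation}
If $A$, $\sigma$ and the seminorm do not depend on time, then $\E[\tau_U]\le2\E[\tth]$.
\end{theorem}

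\begin{proof}
Fix $\lambda\in(0,1)$. For a finite set $I\subset[h,T]$, let $E_I$ be the event that $\|X(t)\|_t<\lambda$ on $I$. Let $N(I)$ be the largest number of $h$-separated points of $I$ at which $\|\Xi(t)\|_t\ge\lambda$. We prove by induction on the size of $I$ that
\begin{equation}\label{eq:finite}
\PP(E_I)\le\E[2^{-N(I)}].
\end{equation}
This is clear for $I=\emptyset$. For $t\in I$, let $\Omega_t$ be the event that $t$ is the \emph{last} point of $I$ with $\|\Xi(t)\|_t\ge\lambda$, and let $I_t\triangleq I\cap[0,t-h]$.

The event $\Omega_t$ depends only on the increments of $W$ after $t-h$. Changing the sign of these increments preserves $\Omega_t$ and turns $\Xi(t)$ into $-\Xi(t)$. On $\Omega_t$, for any vector $p$, at most one of the numbers $\|p\pm\Xi(t)\|_t$ is less than $\lambda$. Since $P(t-h)$, $E_{I_t}$ and $N(I_t)$ are $\F_{t-h}$-measurable, \eqref{eq:split} and the induction hypothesis give
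\[
\PP(E_I\cap\Omega_t)\le\tfrac12\PP(E_{I_t})\PP(\Omega_t)\le\E\big[2^{-1-N(I_t)}1_{\Omega_t}\big]=\E\big[2^{-N(I)}1_{\Omega_t}\big].
\]
The last equality holds because $N(I)=1+N(I_t)$ on $\Omega_t$. Outside the disjoint events $\Omega_t$ we have $N(I)=0$, so summing proves \eqref{eq:finite}.

Now take $I^n\triangleq(h/n)\mathbb Z\cap[h,T]$. Rounding down to this grid preserves $h$-separation. Since $\lambda<1$, continuity gives $\liminf_nN(I^n)\ge N_T$. By Fatou's lemma, $\PP(\max_{[h,T]}\|X(t)\|_t<\lambda)\le\E[2^{-N_T}]$. Letting $\lambda\uparrow1$ proves the first inequality in \eqref{eq:coin}. The second follows from $\{N_T\ge1\}=\{\tth\le T\}$.

In the autonomous case, we may assume $\E[\tth]<\infty$. Put $T_0\triangleq0$ and $T_{j+1}\triangleq\inf\{t\ge T_j+h:\|\Xi(t)\|\ge1\}$. By the strong Markov property of $W$, each $T_{j+1}-T_j$ has the law of $\tth$. Moreover, $N_t\ge j$ for $t\ge T_j$. With $N_t\triangleq0$ for $t<h$, we obtain
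\[
\E[\tau_U]\le\E\int_0^\infty2^{-N_t}dt\le\sum_{j\ge0}2^{-j}\,\E[T_{j+1}-T_j]=2\E[\tth].\qedhere
\]
\end{proof}

The proof uses only that $P$ is continuous and adapted. The theorem therefore also covers nonzero initial states, deterministic drifts, and tubes centered on a continuous deterministic reference.

\section{Tube exit: relay controls}\label{RC}

We now show that the factor of two can be gained. Under Assumption~\ref{asm}, let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits, as $a\to\infty$, of
\begin{equation}\label{eq:ratio}
\frac{\inf_{U\in\U}\PP(\tau_U\le T)}{\PP(\tth\le T)}.
\end{equation}
We call a control \emph{Gaussian} if $(P,W)$ is jointly Gaussian. This includes every well-posed affine feedback with deterministic gains, possibly time-varying and with memory.

\subsection{Assigning the predicted output}
Our first lemma allows us to design $y$ instead of $U$.

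\begin{lemma}\label{lem:assign}
Let $\tilde y$ be adapted and right-continuous with left limits, with $\tilde y(0)=0$ and locally bounded second moment. Put $\tilde z(t)\triangleq\xi(t)+\tilde y(t-h)$. There exist $U_n\in\U$ whose outputs satisfy, almost surely and for all $t\geq h$,
\[
\limsup_n\max_{[h,t]}|z_n|\le\sup_{[h,t]}|\tilde z|.
\]
These controls are Gaussian if $(\tilde y,W)$ is jointly Gaussian.
\end{lemma}

\begin{proof}
Let $y^0$ and $z^0$ correspond to $U=0$. Extend $f\triangleq\tilde y-y^0$ by zero to negative times, and extend $z^0$ and $\tilde z$ by $\xi(h)$ to times before $h$. Let $\omega_n$ be a smooth probability density supported in $(0,1/n)$. The process $f_n\triangleq\omega_n*f$ is adapted and smooth. Its derivatives vanish at $0$ and have locally bounded second moments.

Let $j$ be minimal with $b_0\triangleq c^\top A^jB\neq0$, and define $U_n\in\U$ through the linear equation
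\[
\dot x=Ax+BU_n,\qquad x(0)=0,\qquad U_n=|b_0|^{-2}b_0^\top\big(f_n^{(j+1)}-c^\top A^{j+1}x\big).
\]
Differentiating $j+1$ times shows that $c^\top x=f_n$. Hence $z_n=z^0+f_n(\cdot-h)=\omega_n*\tilde z+(z^0-\omega_n*z^0)$. The last term tends to zero locally uniformly, since $z^0$ is continuous. All these operations are linear, which gives the last claim.
\end{proof}

By Fatou's lemma, $\inf_U\PP(\tau_U\le T)\le\PP(\sup_{[h,T]}|\tilde z|\ge a)$. If $\tilde y$ is continuous, then $\sup_U\E[\tau_U]$ is likewise at least the mean exit time of $\tilde z$. We drop the tildes from now on. The choice $y=0$ and Theorem~\ref{thm:two} already give
\begin{equation}\label{eq:range}
\tfrac12\le\underline\kappa\le\overline\kappa\le1.
\end{equation}

\subsection{A barrier estimate}
The term $g(h)dW_{t-h}$ in \eqref{eq:xi} is due to the controller, which cancels each noise increment as soon as the delay permits. This minimizes the variance but makes the path rougher. A slower correction removes this term at the price of a nonzero $y$. The next lemma quantifies the trade-off.

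\begin{lemma}\label{lem:barrier}
Let $dy=b(t)dt+g(h)dW_t$ and $y(0)=0$, with $b$ progressively measurable and $\E\int_0^L|b|dt<\infty$. Let $\tau$ be the exit time of $z=\xi+y(\cdot-h)$. For $\eps>0$, put $k_\eps\triangleq(\gamma^2+\eps\alpha^2)a/2$. Then
\begin{equation}\label{eq:barrier}
\PP(\tau\le T)\le\Big(1+\frac1\eps\Big)\varphi(a)\bigg\{\frac2a+\sum_\pm\E\int_0^{\tau\wedge L}e^{\pm ay(t)}\big[(k_\eps\pm b(t))^++C\big]dt\bigg\},
\end{equation}
where $C$ depends only on $g$ and $h$.
\end{lemma}

\begin{proof}
By \eqref{eq:xi}, $dz=(\eta(t)+b(t-h))dt+g(0)dW_t$ and $z(h)=\xi(h)$. Let $\Lambda\triangleq(1+\eps)a$ and $f_\pm(z)\triangleq e^{\Lambda(\pm z-a)}$. Since $f_++f_-\ge1$ at $\pm a$, It\^o's formula on the event $\{|\xi(h)|<a\}$ yields
\begin{align*}
\PP(\tau\le T)\le{}&\PP(|Z|\ge a)+2\E[f_+(Z)1_{Z<a}]\\
&+\sum_\pm\E\int_h^{T}1_{t<\tau}\,\Lambda f_\pm(z(t))\Big(\pm\eta(t)\pm b(t-h)+\frac{\alpha^2\Lambda}{2}\Big)^+dt.
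\end{align*}
We use the identity $\varphi(x)=\varphi(a)e^{-a(x-a)}e^{-(x-a)^2/2}$. It bounds the first two terms by $2\varphi(a)/a$ and $2\varphi(a)/(\eps a)$.

In the integral with the sign $+$, we bound $1_{t<\tau}$ by $1_{t-h<\tau}1_{z(t)<a}$ and condition on $\F_{t-h}$. This fixes $1_{t-h<\tau}$, $y=y(t-h)$ and $b=b(t-h)$, and does not affect the law of $(\xi(t),\eta(t))$. By \eqref{eq:cov}, $\eta(t)=\frac12(\gamma^2-\alpha^2)\xi(t)+\eta^\perp$ with $\eta^\perp$ independent of $\xi(t)$. When $\xi(t)=x$, the positive part is thus at most
\[
(k_\eps+b)^++\tfrac q2|x-a|+|\eta^\perp|.
\]
Let $C\triangleq q/2+\E|\eta^\perp|$. As $|v|e^{-v^2/2}\le1$, the conditional expectation is at most $1_{t-h<\tau}$ times
\[
\big[(k_\eps+b)^++C\big]\varphi(a)\int_{-\infty}^{a-y}\Lambda e^{\Lambda(x+y-a)-a(x-a)}dx=\big[(k_\eps+b)^++C\big]\varphi(a)\Big(1+\frac1\eps\Big)e^{ay}.
\]
The other sign is symmetric, and a shift of time by $h$ gives \eqref{eq:barrier}.
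\end{proof}

\subsection{Attaining the factor of two}
To switch off the large weight $e^{a|y|}$ in \eqref{eq:barrier}, we should drive $y$ toward zero at speed at least $k_\eps$. For $\gamma>0$, we therefore choose
\begin{equation}\label{eq:relay}
dy=-k\sgn(y)dt+g(h)dW_t,\qquad k\triangleq(1+\nu)\frac{\gamma^2a}{2},\qquad
\nu\triangleq\begin{cases}a^{-1/2}&\text{if }\theta=0,\\ \sqrt\theta&\text{if }\theta>0.\end{cases}
\end{equation}
This equation has a unique strong solution starting from $0$ \cite{zvonkin}. It is the bang-bang diffusion of bounded-velocity control \cite{benes}, although no bound on the input is imposed here. If $c^\top B\ne0$, it is generated exactly by the predictor feedback
\begin{equation}\label{eq:feedback}
U(t)=-\frac{B^\top c}{|B^\top c|^2}\Big(c^\top AP(t)+k\sgn\big(c^\top P(t)\big)\Big).
\end{equation}
Otherwise, it is approximated through Lemma~\ref{lem:assign}.

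\begin{theorem}[Optimal exit asymptotics]\label{thm:relay}
Under Assumption~\ref{asm}, $\overline\kappa\le\frac12(1+\sqrt\theta)^3$. If $\theta=0$, that is, $c^\top\sigma=0$, then as $a\to\infty$,
\[
\inf_{U\in\U}\PP(\tau_U\le T)\sim\tfrac12\PP(\tth\le T)\sim\tfrac12L\gamma^2a\varphi(a),\qquad
\sup_{U\in\U}\E[\tau_U]\sim2\E[\tth]\sim\frac{2}{\gamma^2a\varphi(a)}.
\]
If in addition $c^\top B\ne0$, the feedback \eqref{eq:feedback} achieves both asymptotics.
\end{theorem}

\begin{proof}
By \eqref{eq:range}, we may assume $\theta<1$. We apply Lemma~\ref{lem:barrier} to \eqref{eq:relay}, with $\eps=a$ if $\theta=0$ and $\eps=\nu\gamma^2/\alpha^2$ otherwise. In both cases $k_\eps\le k$. The sum in \eqref{eq:barrier} is then at most
\[
(2k+C)I_-+CI_+,\qquad I_\pm\triangleq\E\int_0^{\tau\wedge L}e^{\pm a|y|}dt.
\]
Let $m\triangleq\E[\tau\wedge L]$. Tanaka's formula reads $d|y|=-k\,dt+\sgn(y)g(h)dW_t+d\ell$, where the local time $\ell$ increases only on $\{y=0\}$. It\^o's formula gives $\E[y(\tau\wedge L)^2]\le\gamma^2m$, whence
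\[
\bar\ell\triangleq\E[\ell(\tau\wedge L)]\le km+\gamma\sqrt m\le(k+\gamma)m+\gamma.
\]
Since $|y|\le kL+\max_{[0,L]}|g(h)W|$ on $[0,L]$, we may also take expectations in It\^o's formula for $e^{\pm a|y|}$:
\[
0\le\pm\frac1a\Big(\E\big[e^{\pm a|y(\tau\wedge L)|}\big]-1\Big)=\bar\ell-\Big(k\mp\frac{\gamma^2a}{2}\Big)I_\pm.
\]
Therefore
\[
\PP(\tau\le T)\le\Big(1+\frac1\eps\Big)\varphi(a)\bigg\{\frac2a+\Big[\frac{2k+C}{k+\gamma^2a/2}+\frac{2C}{\nu\gamma^2a}\Big]\big((k+\gamma)m+\gamma\big)\bigg\}.
\]
As $a\to\infty$, the square bracket tends to $2(1+\sqrt\theta)/(2+\sqrt\theta)\le1+\sqrt\theta$. Also, $(1+1/\eps)\gamma^2$ tends to $q(1-\theta+\sqrt\theta)\le q(1+\sqrt\theta)$. Hence, with error terms independent of $T$,
\begin{equation}\label{eq:master}
\PP(\tau\le T)\le\Big(\tfrac12(1+\sqrt\theta)^3+o(1)\Big)\mu(a)\,\E[\tau\wedge L]+O(\varphi(a)).
\end{equation}
The claims on exit probabilities follow from $\tau\wedge L\le L$, \eqref{eq:pick}, \eqref{eq:range} and Lemma~\ref{lem:assign}.

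Let now $\theta=0$. If $\E[\tau]<\infty$, letting $T\to\infty$ in \eqref{eq:master} gives $\mu(a)\E[\tau]\ge2-o(1)$, and otherwise this bound is trivial. On the other hand, the exits of $\xi$ during the intervals $[jT+h,(j+1)T]$, $j\ge0$, are independent and equally likely. Thus $\E[\tth]\le T/\PP(\tth\le T)$. By \eqref{eq:pick}, $\limsup_a\mu(a)\E[\tth]\le T/(T-h)$ for every $T>h$. Lemma~\ref{lem:assign} and Theorem~\ref{thm:two} now close the chain
\[
2-o(1)\le\mu(a)\E[\tau]\le\mu(a)\sup_U\E[\tau_U]\le2\mu(a)\E[\tth]\le2+o(1).\qedhere
\]
\end{proof}

These controls invert the plant from $U$ to $y$. We make no claim about the size of the unconstrained state components, which may grow if the plant has unstable zeros.

\section{Obstructions to the full gain}\label{OB}

In the previous section, the exit probability was halved by a nonlinear law under the condition $\theta=0$. We now prove that both features are necessary. To this end, we refine Theorem~\ref{thm:two} by also inspecting the output shortly before the last excursion time of $\xi$.

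\subsection{Looking back from the last excursion}
Fix a finite set $R\subset[0,\infty)$ containing $0$. Extend $y$ and $W$ by zero to negative times. For $U\in\U$, $s\in[h,T]$ and $r\in R$, define the $\F_{s-h}$-measurable variable
\[
V_r(s)\triangleq a\Big[y(s-h-r/a^2)+g(h)\big(W_{s-h}-W_{s-h-r/a^2}\big)\Big].
\]
Let $\mathbf s$ be uniform on $[h,T]$ and $\varsigma$ be a fair sign. We take $\mathbf s,\varsigma,\beta$ independent of each other and of the system, and set
\begin{equation}\label{eq:S}
S\triangleq\max_{r\in R}\big\{\varsigma V_r(\mathbf s)+\alpha\beta_r-qr/2\big\}.
\end{equation}

\begin{lemma}\label{lem:back}
For every $x\in\R$, as $a\to\infty$ and uniformly in $U\in\U$,
\[
\frac{\PP(\tau_U\le T)}{L\mu(a)}\ge e^x\,\PP(S>x)-o(1).
\]
\end{lemma}

\begin{proof}
Fix $\eps\in(0,L)$ and let $u\triangleq a-(x-2\eps)/a$, so that $\mu(u)/\mu(a)\to e^{x-2\eps}$. Let $J=[t_0,t_1]\subset(h,T]$ have length $0<|J|\le h/2$. Put $\Omega_J\triangleq\{\max_J|\xi|>u\}$ and $\psi(s)\triangleq\PP(S>x\mid\mathbf s=s)$. We first prove that
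\begin{equation}\label{eq:block}
\PP(\Omega_J,\ \tau_U\le T)\ge\mu(u)\int_J\psi(s)ds-o(\mu(a)).
\end{equation}
None of the error terms below depends on $U$.

\emph{Step 1: decomposition.} Let $s\in J$ and $0<\delta\le\min(h/2,t_0-h)$, and put $G(s)\triangleq\int_{s-h/2}^se^{A(s-v)}\sigma dW_v$. Gaussian regression on $G(s)$ gives
\begin{equation}\label{eq:regress}
g(0)(W_s-W_{s-\delta})=\delta\,w_\delta^\top G(s)-D_\delta(s),
\end{equation}
where $D_\delta(s)$ is a Wiener integral over $[s-h/2,s]$ that is uncorrelated with $G(s)$. The vector $w_\delta$ does not depend on $s$. It can be taken bounded in $\delta$, because the left side has covariance $O(\delta)$ with $G(s)$.

For $t\in[s,t_1]$, the noise on $[s-h/2,s]$ enters $\xi(t)$ only through $c^\top e^{A(t-s)}G(s)$. Hence
\begin{equation}\label{eq:indep}
\F_{s-h},\qquad(\xi(t))_{t\in[s,t_1]},\qquad(D_\delta(s))_\delta\qquad\text{are mutually independent.}
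\end{equation}
Let $\zeta_\delta(s)\triangleq\delta^{-1}\int_{s-\delta}^s\eta\,dv+w_\delta^\top G(s)$, and $D_0=\zeta_0\triangleq0$. For $a$ large, $r\in R$ and $\delta=r/a^2$, \eqref{eq:xi} gives
\begin{equation}\label{eq:back}
z(s-\delta)=\xi(s)-\delta\zeta_\delta(s)+D_\delta(s)+V_r(s)/a.
\end{equation}

\emph{Step 2: the drift at high levels.} By \eqref{eq:cov}, \eqref{eq:regress} and \eqref{eq:indep}, as $\delta\downarrow0$,
\[
\E[\zeta_\delta(s)\xi(s)]\to\tfrac12(\gamma^2-\alpha^2)+\alpha^2=q/2,
\]
and the left side does not depend on $s$. Let $\eps'\triangleq\eps/(1+\max R)$. Let $\mathcal B$ be the event that, for some $s\in J$ and some nonzero $r\in R$,
\[
|\xi(s)|>u\qquad\text{and}\qquad\sgn(\xi(s))\,\zeta_{r/a^2}(s)>(q/2+\eps')a.
\]
For fixed $\lambda>0$, on $\mathcal B$ one of the processes $\pm(\xi+\lambda\zeta_{r/a^2})$ exceeds $a(1+\lambda q/2+\lambda\eps'-o(1))$ on $J$. Their standard deviations are at most $1+\lambda q/2+C_1\lambda^2+o(1)$, for a constant $C_1$. Their expected maxima are bounded in $a$, since $|\zeta_\delta|\le\max_{[h,T]}|\eta|+|w_\delta|\max_J|G|$. Choosing $\lambda<\eps'/C_1$, the Borell--TIS inequality gives $\PP(\mathcal B)=o(\mu(a))$.

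\emph{Step 3: the last excursion.} Consider the grid $s_j\triangleq t_1-j|J|/n$, $0\le j\le n$. Let $\Omega_j$ be the event that $s_j$ is the latest grid point at which $|\xi|>u$. On $\Omega_j\setminus\mathcal B$, with $\varsigma_j\triangleq\sgn\xi(s_j)$, \eqref{eq:back} implies
\[
a\big(\varsigma_jz(s_j-r/a^2)-a\big)\ge-x+\eps+\big[\varsigma_jV_r(s_j)+\varsigma_jaD_{r/a^2}(s_j)-qr/2\big].
\]
Thus $\tau_U\le T$ as soon as one of the square brackets exceeds $x-\eps$.

By \eqref{eq:indep} and symmetry, conditionally on $\Omega_j$ the sign $\varsigma_j$ is fair, the vectors $V(s_j)$ and $D(s_j)$ keep their laws, and the three are independent. The law of $D(s_j)$ is symmetric. By \eqref{eq:regress}, $(aD_{r/a^2}(s_j))_{r\in R}$ differs by $O(1/a)$ in $L^2$ from a vector distributed as $(\alpha\beta_r)_{r\in R}$. So, given $\Omega_j$, some bracket exceeds $x-\eps$ with probability at least $\psi(s_j)-o(1)$, uniformly in $j$ and $n$. With $\pi_j\triangleq\PP(\Omega_j)$, and since $\sum_j\pi_j\le\PP(\Omega_J)=O(\mu(a))$, we get
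\begin{equation}\label{eq:sum}
\PP(\Omega_J,\ \tau_U\le T)\ge\sum_{j=0}^n\pi_j\psi(s_j)-o(\mu(a)).
\end{equation}

By stationarity, $\pi_j$ is the probability that $|\xi|>u$ at one grid point and at none of the next $j$ points. This defines $\pi_j$ for all $j\ge0$ as a nonincreasing sequence. Its partial sum $\pi_0+\dots+\pi_j$ is the probability that $|\xi|>u$ at one of $j+1$ consecutive points. For fixed $a$, it follows that
\[
n\pi_n\ge\sum_{j=n+1}^{2n}\pi_j\ \xrightarrow[n\to\infty]{}\ F_u(2|J|)-F_u(|J|),
\]
and this limit is $(1+o(1))|J|\mu(u)$ by \eqref{eq:pick}. As $V_r$ has continuous paths, $\psi$ is lower semicontinuous. Fatou's lemma then gives $\liminf_n\frac{|J|}{n}\sum_j\psi(s_j)\ge\int_J\psi\,ds$. Using $\pi_j\ge\pi_n$ in \eqref{eq:sum} and letting $n\to\infty$ proves \eqref{eq:block}.

\emph{Step 4: summation.} Split $[h+\eps,T]$ into finitely many intervals $J$ as above. Then
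\[
\sum_J\PP(\Omega_J,\ \tau_U\le T)\le\PP(\tau_U\le T)+\Big[\sum_J\PP(\Omega_J)-\PP\Big(\bigcup_J\Omega_J\Big)\Big],
\]
and the square bracket is $o(\mu(a))$ by \eqref{eq:pick}. Hence $\PP(\tau_U\le T)/(L\mu(a))\ge e^{x-2\eps}(\PP(S>x)-\eps/L)-o(1)$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Linear feedback}
Let $\underline\kappa_G$ and $\overline\kappa_G$ be the lower and upper limits of \eqref{eq:ratio} when the infimum is restricted to Gaussian controls.

\begin{theorem}[Gap for linear feedback]\label{thm:linear}
There is an absolute constant $\kappa_0>1/2$ such that, under Assumption~\ref{asm} with $\theta=0$,
\[
\kappa_0\le\underline\kappa_G\le\overline\kappa_G\le\sqrt{e/(2\pi)}<0.658.
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:barrier} with $\eps=a$ and $b=-\frac12\gamma^2a^2y$. Then $k_\eps\pm b=\frac12\gamma^2a(1\mp ay)$, and $ay(t)$ is centered normal with variance $1-e^{-\gamma^2a^2t}$. Dominated convergence and Lemma~\ref{lem:assign} give
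\[
\overline\kappa_G\le\E\big[e^Z(1-Z)^+\big]=e^{1/2}\,\E[(-Z)^+]=\sqrt{e/(2\pi)}.
\]

For the lower bound, Anderson's inequality lets us replace $U$ by $U-\E[U]$. Take $R=\{0,1/q,9/q\}$, and call $Z_0,Z_1,Z_2$ the corresponding variables $\varsigma V_r(\mathbf s)$. Since $\alpha=0$,
\[
S=\max\{Z_0,\ Z_1-1/2,\ Z_2-9/2\}.
\]
Let $Z_3\triangleq\varsigma a\,g(h)(W_{\mathbf s-h}-W_{\mathbf s-h-1/(qa^2)})$. We condition on $\mathbf s\ge h+9/(qa^2)$, an event whose probability tends to one. Given $\mathbf s$, the vector $(Z_0,\dots,Z_3)$ is centered Gaussian. Because $y$ is adapted, its covariance belongs to the closed set $\mathcal C$ of positive semidefinite matrices $(C_{ij})$ with
\[
C_{33}=C_{13}=C_{23}=1,\qquad C_{22}\ge9.
\]
The law of this vector is therefore a mixture of centered Gaussian laws over $\mathcal C$, a set that does not depend on the system.

Suppose that no $\kappa_0$ exists. We can then choose systems and horizons with $\underline\kappa_G\to1/2$, and for each of them a large level and a nearly optimal control. By Lemma~\ref{lem:back} and a diagonal choice, we obtain a sequence of mixtures with $\limsup\PP(S>x)\le e^{-x}/2$ for every rational $x$. For $x>0$,
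\[
\PP(S>x)\ge\PP(Z>1)\,\PP\Big(\max_{i\le2}C_{ii}>(x+9/2)^2\Big),
\]
so the mixing measures are tight. A limit mixture satisfies $\PP(S>x)\le e^{-x}/2$ for all rational $x$, and hence $\PP(S\ge0)\le1/2$.

Each component of this mixture has $\PP(Z_0\ge0)\ge1/2$. Thus almost every component has $C_{00}>0$ and $\PP(Z_0<0,\,S\ge0)=0$. A nondegenerate Gaussian pair has full support, so $Z_1$ and $Z_2$ must be multiples of $Z_0$. The relation $C_{13}=C_{23}=1$ then forces $Z_1=Z_2$, whence $C_{11}\ge9$. It follows that $\PP(S>1)\ge\PP(Z>1/2)>0.3>e^{-1}/2$, a contradiction.
\end{proof}

\subsection{Directly perturbed outputs}

\begin{theorem}[Classification]\label{thm:theta}
Under Assumption~\ref{asm},
\[
\max\big\{\tfrac12,\,e^{\theta-1}\big\}\le\underline\kappa\le\overline\kappa\le\min\big\{1,\,\tfrac12(1+\sqrt\theta)^3\big\}.
\]
Moreover, $\underline\kappa>1/2$ if $\theta>0$, and $\overline\kappa\le\overline\kappa_G<1$ if $\theta<1$. In particular, the ratio \eqref{eq:ratio} tends to $1/2$ if and only if $c^\top\sigma=0$, and it tends to $1$ if and only if $c^\top e^{Ah}\sigma=0$.
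\end{theorem}

\begin{proof}
In view of \eqref{eq:range} and Theorems~\ref{thm:relay} and~\ref{thm:linear}, we may assume $\theta>0$. It remains to prove the lower bounds and the strict upper bound.

\emph{Lower bounds.} Choose levels $a_n\to\infty$ and controls $U_n$ with $\PP(\tau_{U_n}\le T)/(L\mu(a_n))\to\underline\kappa$. Let $S^\pm$ be defined by \eqref{eq:S} with $\pm\varsigma$ in place of $\varsigma$, and with the same $\beta$. Both have the law of $S$, and
\[
S^++S^-\ge2M_R\ge0,\qquad M_R\triangleq\max_{r\in R}(\alpha\beta_r-qr/2).
\]
Lemma~\ref{lem:back} controls the upper tails of $S^\pm$, and this inequality then controls their lower tails. We may thus pass to a limit in law of $(S^+,S^-,M_R)$. In the limit, the inequality persists and $\PP(S^\pm>x)\le\underline\kappa e^{-x}$ for all $x$.

The variables $Q^\pm\triangleq\underline\kappa e^{-S^\pm}$ satisfy $\PP(Q^\pm<v)\le v$ and $Q^+Q^-\le\underline\kappa^2e^{-2M_R}$. For given marginals, the expected product of two nonnegative variables is smallest when they are oppositely ordered. Hence, for every $p>0$,
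\[
\int_0^1v^p(1-v)^pdv\le\E[(Q^+Q^-)^p]\le\underline\kappa^{2p}\,\E[e^{-2pM_R}].
\]
As $R$ increases to a dense subset of $[0,\infty)$, $M_R$ increases to an exponential variable with mean $\alpha^2/q=\theta$. Therefore
\[
\underline\kappa^{2p}\ge(1+2p\theta)\int_0^1v^p(1-v)^pdv.
\]
Expanding at $p=0$ gives $\log\underline\kappa\ge\theta-1$. As $p\to\infty$, the integral is equivalent to $4^{-p}\sqrt{\pi/(4p)}$. Thus $(2\underline\kappa)^{2p}\to\infty$, and $\underline\kappa>1/2$.

\emph{Strict upper bound.} Let $0<\theta<1$. We cancel the noise at sampling instants only. Fix $\delta\in(0,1]$, and put $w\triangleq(1-\theta)\delta$ and $\Delta\triangleq\delta/(qa^2)$. Let $[t]$ be the largest multiple of $\Delta$ not exceeding $t$. In Lemma~\ref{lem:assign}, take $y(t)=g(h)(W_t-W_{[t]})$. The process $\hat z(t)\triangleq z(h+t)$ is centered Gaussian, its law is invariant under shifts by $\Delta$, and its variance lies in $[1,1+w/a^2]$. By \eqref{eq:xi},
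\[
\hat z(t)=\xi(h)+\int_h^{h+t}\eta\,ds+g(0)(W_{h+t}-W_h)-g(h)W_{[t]}.
\]
Fix an integer $n$. The clock $\chi(t)\triangleq a^2(\alpha^2t+\gamma^2[t])$ maps $[0,n\Delta]$ into
\[
K\triangleq[0,n\delta]\setminus\bigcup_{j=1}^n(j\delta-w,\,j\delta).
\]
For $a$ large we have $n\Delta<h$, so the two Wiener terms are independent on $[0,n\Delta]$. The increment of the integral is $O(|t-t'|)$ in $L^2$, and $|\chi(t)-\chi(t')|\ge a^2\alpha^2|t-t'|$. Uniformly on this interval, we get
\[
\E\big[(\hat z(t)-\hat z(t'))^2\big]\le(1+o(1))\,|\chi(t)-\chi(t')|/a^2.
\]
The same bound holds for the process $\bar z$ obtained by normalizing $\hat z$ to unit variance, since projection onto the unit ball of $L^2$ is a contraction.

Let $u\triangleq a-w/a$ and fix $\lambda>1$. For $a$ large, the correlations of $\bar z$ on $[0,n\Delta]$ dominate those of $O(\lambda\chi(t)/u^2)$, and $|\hat z|\ge a$ implies $|\bar z|>u$. We cover $[0,L]$ by $\lceil L/(n\Delta)\rceil$ blocks and apply Slepian's inequality and Pickands' lemma to each block and each sign:
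\[
\PP\Big(\sup_{[0,L]}|\hat z|\ge a\Big)\le(2+o(1))\frac{Lqa^2}{n\delta}\,H(\lambda K)\,e^w\frac{\varphi(a)}{a}.
\]
Letting $a\to\infty$ and then $\lambda\downarrow1$ gives
\begin{equation}\label{eq:HK}
\overline\kappa_G\le2e^wH(K)/(n\delta).
\end{equation}

It remains to measure the effect of the gaps of $K$. Let $\Gamma_v\triangleq\beta_v-v/2$. Let $M_j$ and $M_j'$ be the suprema of $\Gamma$ over the $j$-th gap and over its complement in $[0,n\delta]$. At most one index has $M_j>M_j'$, so
\[
H([0,n\delta])-H(K)\ge\sum_{j=1}^n\E\big[(e^{M_j}-e^{M_j'})^+\big].
\]
Write the $j$-th gap as $(v,v+w)$. Under the probability $e^{\Gamma_v}d\PP$, the processes
\[
(\Gamma_{v-t}-\Gamma_v)_{0\le t\le v},\qquad(\Gamma_{v+t}-\Gamma_v)_{0\le t\le w},\qquad(\Gamma_{v+w+t}-\Gamma_{v+w})_{t\ge0}
\]
are independent Wiener processes with drift $-1/2$. The first and the third each stay below $\sqrt w$ with probability at least $1-e^{-\sqrt w}\ge\sqrt w/2$. By scaling, the second reaches $2\sqrt w$ and ends below $0$ with probability at least $p_0\triangleq\PP(\max_{[0,1]}\beta\ge5/2,\ \beta_1\le0)>0$. When all three events occur, $e^{M_j}-e^{M_j'}\ge e^{\Gamma_v}\sqrt w$.

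Each term of the sum is thus at least $p_0w^{3/2}/4$. Letting $n\to\infty$ in \eqref{eq:HK}, we conclude that
\[
\overline\kappa_G\le e^w\big(1-\tfrac12p_0(1-\theta)\sqrt w\big),
\]
which is less than $1$ for $\delta$ small.
\end{proof}

\section{Examples}\label{EX}

\emph{Building temperature.} The fluctuations in the heating model of \cite{velho} are governed by
\[
A=\begin{pmatrix}-R_e&R_e\\0&-\vartheta\end{pmatrix},\qquad B=\begin{pmatrix}R_u\\0\end{pmatrix},\qquad\sigma=\begin{pmatrix}\sigma_i\\\sigma_e\end{pmatrix},
\]
with $R_e,R_u,\vartheta,\sigma_e>0$. We constrain the first coordinate, the indoor temperature, for which $\gamma>0$ whenever $\sigma_i\ge0$. If only the weather is random ($\sigma_i=0$), then $\theta=0$. For wide tolerances, the thermostat-like law \eqref{eq:feedback} then asymptotically doubles the mean time to the first violation, and no control does better. If $\sigma_i>0$, the best reduction of the exit probability lies strictly between one and two.

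\emph{Position keeping.} Consider a double integrator driven by the delayed input and a unit white-noise force. The threshold variance of the position is $h^3/3$, and we have $\theta=0$ and $\gamma^2=3/h$. For a corridor of half-width $a\sqrt{h^3/3}$, the optimal mean exit time is equivalent to $2h/(3a\varphi(a))$.

\emph{Scalar systems.} For $dX=(\lambda X+U(t-h))dt+dW_t$, we have $\theta=1/(1+e^{2\lambda h})$. The threshold process is therefore never asymptotically safest. By Theorem~\ref{thm:theta}, the available gain tends to one as $\lambda h\to-\infty$, and to two as $\lambda h\to+\infty$.

\section{Conclusion}

We determined how much safety can be lost by steering a delayed linear SDE to its threshold covariance. For symmetric convex tubes, the loss is at most a factor of two in exit probability and, in the autonomous case, in mean exit time. Both factors are sharp. For wide scalar tubes under Assumption~\ref{asm}, the exit probability can be halved exactly when the noise does not enter the output directly. A relay then achieves this, and linear feedback does not.

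Some questions remain open. For $0<\theta<1$, and for Gaussian controls when $\theta=0$, we bounded the optimal ratio but did not compute its limit or prove that the limit exists. The degenerate case $g(0)=g(h)=0$ and tubes constraining several outputs are covered only by Theorem~\ref{thm:two}. It would also be useful to know how much of the gain survives when the control effort is limited, or when internal stability is required of a plant with unstable zeros.

\begin{thebibliography}{99}
\bibitem{astrom} K. J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.
\bibitem{artstein} Z. Artstein, ``Linear systems with delayed controls: a reduction,'' \emph{IEEE Trans. Automat. Control}, vol. 27, 1982.
\bibitem{velho} G. Velho, R. Bonalli, J. Auriol, and I. Boussaada, ``Mean-covariance steering of a linear stochastic system with input delay and additive noise,'' arXiv:2311.14121, 2023.
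\bibitem{velho2} G. Velho, J. Auriol, R. Bonalli, and I. Boussaada, ``Stabilization and optimal control of interconnected SDE--scalar PDE system,'' arXiv:2405.08600, 2024.
\bibitem{velho3} G. Velho, J. Auriol, I. Boussaada, and R. Bonalli, ``Stabilization and optimal control of an interconnected $n+m$ hetero-directional hyperbolic PDE-SDE system,'' arXiv:2502.06315, 2025.
\bibitem{molnar} T. G. Molnar, A. K. Kiss, A. D. Ames, and G. Orosz, ``Safety-critical control with input delay in dynamic environment,'' arXiv:2112.08445, 2021.
\bibitem{liu} Z. Liu, S. Jafarpour, and Y. Chen, ``Safety verification of nonlinear stochastic systems via probabilistic tube,'' arXiv:2503.03328, 2025.
\bibitem{meerkov} S. M. Meerkov and T. Runolfsson, ``Residence time control,'' \emph{IEEE Trans. Automat. Control}, vol. 33, 1988.
\bibitem{dupuis} P. Dupuis and H. J. Kushner, ``Minimizing escape probabilities: a large deviations approach,'' \emph{SIAM J. Control Optim.}, vol. 27, 1989.
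\bibitem{hansson} A. Hansson, ``Control of level-crossings in stationary Gaussian random processes,'' \emph{IEEE Trans. Automat. Control}, vol. 38, 1993.
\bibitem{hanssonthesis} A. Hansson, \emph{Stochastic Control of Critical Processes}. PhD thesis, Lund Institute of Technology, 1995.
\bibitem{lindgren} G. Lindgren, ``Optimal prediction of level crossings in Gaussian processes and sequences,'' \emph{Ann. Probab.}, vol. 13, pp. 804--824, 1985.
\bibitem{pickands} J. Pickands, ``Upcrossing probabilities for stationary Gaussian processes,'' \emph{Trans. Amer. Math. Soc.}, vol. 145, pp. 51--73, 1969.
\bibitem{piterbarg} V. I. Piterbarg, \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.
\bibitem{adler} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol. 6, 1955.
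\bibitem{ledoux} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{zvonkin} A. K. Zvonkin, ``A transformation of the phase space of a diffusion process that removes the drift,'' \emph{Math. USSR Sb.}, vol. 22, 1974.
\bibitem{benes} V. E. Bene\v s, ``Girsanov functionals and optimal bang-bang laws for final value stochastic control,'' \emph{Stochastic Process. Appl.}, vol. 2, 1974.
\end{thebibliography}

\end{document}
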